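# Sharp Constants for the Minimax Regret of Policy Optimization with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a continuous treatment policy can be learned from logged data. For linear policies, the regret bound of Kallus and Zhou is at best of order $n^{-1/4}$. Later work improves the exponent but leaves constants and logarithmic factors undetermined. We determine the leading constant. For every policy class of finite pseudo-dimension and every covariate distribution, the minimax regret is governed by a single functional of the class and the logging policy. The characterization is asymptotically exact when the dose response is Hölder continuous of order at most one. When the dose response has a bounded second derivative, our upper and lower bounds differ by less than 0.52%. For linear policies we evaluate the functional under every bounded covariate distribution, and for continuous covariates we close the remaining gap. The minimax regret in dimension $D\ge2$ is then asymptotic to $0.585\ldots\times L^{1/5}J^{3/5}(D\log n/n)^{2/5}$, where $L$ bounds the curvature and $J$ is a $2/3$-moment of the inverse propensity. It is attained by scaling each bandwidth by the inverse cube root of the propensity.

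## 1 Introduction

Doses, prices and durations are continuous, so a logged treatment almost never equals the one that a new policy would assign. Kallus and Zhou [12] addressed this by weighting each observation by a kernel in the treatment and by the inverse propensity. Their continuous policy optimizer minimizes the resulting estimate over a class $\mathscr T$. With bandwidth $h$ and Rademacher complexity $\mathcal R_n(\mathscr T)$, they bound its regret by
$$O_p\big(h^{-2}\mathcal R_n(\mathscr T)+h^{-1}n^{-1/2}+h^2\big).$$
For their main example, linear policies, the best bandwidth makes this $n^{-1/4}$.

Even a bound of the right order leaves basic questions open. It does not say which kernel to use, how the bandwidth should respond to poor overlap, or how the covariate distribution affects the cost of personalization. These questions concern the leading constant of the regret, which is the subject of this paper.

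Sec. 2 introduces an estimator whose bandwidth depends on the covariates and on the policy, and Sec. 3 computes its bias and variance. Sec. 4 contains the main results. Theorem 2 treats arbitrary classes of finite pseudo-dimension, Corollary 3 evaluates the constant for linear policies, and Theorem 4 gives the exact minimax regret for linear policies at the smoothness considered in [12]. Full proofs are in the Appendix.

## 2 Policy Evaluation Methodology

### 2.1 Problem Setup and Notation

We observe $n$ independent copies $(x_i,t_i,y_i)$ of $(X,T,Y)$. The covariate $X$ has law $P$. The treatment $T\in[0,1]$ has known conditional density $f(t\mid x)$, and $Q_i=f(t_i\mid x_i)$. Outcomes are losses. Under unconfoundedness, a policy $\tau:\mathcal X\to[0,1]$ has value
$$V_\tau=\mathbb E\,\mu(\tau(X),X),\qquad \mu(t,x)=\mathbb E[Y\mid T=t,X=x].$$

Let $\sigma^2(t,x)$ be a known bound on $\mathbb E[Y^2\mid T=t,X=x]$, and put
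$$w(t,x)=\frac{\sigma^2(t,x)}{f(t\mid x)},\qquad w_\tau(x)=w(\tau(x),x).$$
For $0<\beta\le1$, let $[g]_\beta$ be the Hölder constant of order $\beta$ of $g$. For $1<\beta\le2$, let it be the Hölder constant of order $\beta-1$ of $g'$. With $L$ a bound on $[\mu(\cdot,x)]_\beta$, write
$$m=2\beta+1,\qquad \gamma=\frac\beta m,\qquad r_n=L^{1/m}\Big(\frac{2\log n}{mn}\Big)^{\gamma}.$$

A learner is a possibly randomized map from the data to a measurable policy $\hat\tau$. The minimax regret is
$$\mathfrak M_n=\inf_{\hat\tau}\ \sup\ \Big(\mathbb E V_{\hat\tau}-\inf_{\tau\in\mathscr T}V_\tau\Big).$$
The supremum is over the outcome distributions allowed by the assumptions of Sec. 3, with $P,f,\sigma,L,\beta$ fixed and known. The output need not belong to $\mathscr T$. We also bound the cost of requiring that it does.

### 2.2 Related Work

Chen, Zeng and Kosorok [4] learn dosing rules through a smoothed surrogate loss, and Kallus and Uehara [11] analyze doubly robust kernel estimators of a single policy's value. The closest regret bound is that of Ai, Fang and Xie [1]. For VC dimension $v$ and smoothness $r$, their oracle inequality has estimation term of order $\sqrt{v/(nh)}+h^r$, and it allows data-driven bandwidths and estimated propensities. It is stated in probability at a fixed distribution, under a different smoothness condition. Our lower bound shows that a logarithm must appear if the bound is to hold uniformly over a Hölder ball.

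Haußmann, Çelikok and Kandemir [10] obtain matching exponents, up to logarithms, for continuous-action reinforcement learning. Kim and Wang [13] obtain minimax rates for choosing one dose for the whole population. Di, Zhao, Ji and Gu [5] characterize offline bandits with convex reward classes up to constants and a logarithm of the decision entropy. To our knowledge, the leading constant for personalized continuous treatments has not been identified.

Several of our tools come from elsewhere.

- Exact constants for sup-norm regression, and their link to optimal recovery, are due to Korostelev [14] and Donoho [6]. Gaïffas [9] treats random designs with local bandwidths. Our kernels come from this literature, and the one for $\beta=2$ goes back to Fuller [8] (see Leonov [17]).
- Deploying a smoothed policy is central to Krishnamurthy et al. [15].
- Our upper bound combines a PAC-Bayes inequality [3] with a duality familiar from majorizing measures [20].
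- Deducing failure of recovery from a small divergence to a null model follows the literature on planted models [19]. Constraints indexed by substructures, like those in Corollary 3, appear for planted subgraphs [16] and in Brascamp–Lieb inequalities [2].
- Theorem 4 uses the classical smoothing property of the Radon transform [18].

### 2.3 Off-Policy Estimator with Local Bandwidths

Let $\psi$ be even, continuous and compactly supported, with $\psi(0)=1$. Put $\kappa=\int\psi^2$ and $K=\psi/\int\psi$. We call $\psi$ *balanced* if
$$\int\psi^2=2\gamma\int\psi\quad\text{and}\quad\Big|\int Kg-g(0)\Big|\le(1-2\gamma)[g]_\beta\ \text{ for all } g.\tag{1}$$

Given $\Lambda\sim(\log n)/m$ and a positive function $u_\tau(x)$, define
$$h=\Big(\frac{2\Lambda}{nL^2\kappa}\Big)^{1/m},\qquad h_\tau(x)=h\,\big(u_\tau(x)w_\tau(x)\big)^{1/m},\tag{2}$$
$$\hat v_\tau=\frac1n\sum_{i=1}^n\frac1{h_\tau(x_i)}K\Big(\frac{t_i-\tau(x_i)}{h_\tau(x_i)}\Big)\frac{y_i}{Q_i}.\tag{3}$$
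Note that $Lh^\beta\sim\kappa^{-\gamma}r_n$. We call $u_\tau$ an *allocation*. A dip in the dose response of width $h_\tau(x)$ along $\tau$ has depth $Lh^\beta(u_\tau w_\tau)^\gamma$, and it supplies about $\Lambda u_\tau(x)$ nats of evidence per unit of covariate mass. A constant $h_\tau$ gives the estimator of [12].

We use two profiles, both shown to be balanced in Appendix A.1. The first is
$$\psi_+(s)=(1-c_\beta|s|^\beta)_+,\qquad c_\beta=\begin{cases}1,&\beta\le1,\\ 2^{\beta-2}/\beta,&1<\beta\le2.\end{cases}$$
For $\beta=2$ it gives the Epanechnikov kernel. The second, used for $\beta=2$, is Fuller's function $\psi_*$. Define
$$\kappa_+=\int\psi_+^2,\qquad \kappa_*=\inf\Big\{\int\psi^2:\ \psi\text{ compactly supported},\ \psi(0)=1,\ [\psi]_\beta\le1\Big\}.$$
For $\beta\le1$, $\kappa_*=\kappa_+=4\beta^2/((\beta+1)m)$. For $\beta=2$, $\kappa_+=16\sqrt2/15\approx1.5085$ and $\kappa_*=\int\psi_*^2\approx1.5280$.

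## 3 Off-Policy Evaluation Analysis

Fix constants $a,M>0$.

**Assumption 1.** $Y(t)\perp T\mid X$ for every $t$.

**Assumption 2.** $|Y|\le M$ and $\mathbb E[Y^2\mid T,X]\le\sigma^2(T,X)$, where $a\le\sigma\le M$.

**Assumption 3.** $a\le f\le1/a$, and $w$ is Lipschitz in $t$, uniformly in $x$. Policies in $\mathscr T$ take values in $[a,1-a]$.

**Assumption 4.** $[\mu(\cdot,x)]_\beta\le L$ for every $x$, where $0<\beta\le2$.

Taking $\sigma\equiv M$ reduces Assumption 2 to bounded outcomes. The setting of [12] corresponds to $\beta=2$. No regularity in $x$ is assumed. Write $\bar v_\tau=\mathbb E\hat v_\tau$.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\psi$ is balanced, and $u_\tau$ takes values in a fixed compact subset of $(0,\infty)$. Define*
$$\lambda_\tau=\frac{\gamma(u_\tau w_\tau)^\gamma}{u_\tau},\qquad \xi_\tau=\frac{Lh_\tau(X)^\beta}{w_\tau(X)}\,\psi\Big(\frac{T-\tau(X)}{h_\tau(X)}\Big)\frac{Y}{f(T\mid X)}.$$
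*Then $|\xi_\tau|=O(h^\beta)$, and for large $n$,*
$$\hat v_\tau=\frac{Lh^\beta}{\Lambda}\sum_i\lambda_\tau(x_i)\xi_{\tau,i},\qquad|\bar v_\tau-V_\tau|\le B_\tau:=(1-2\gamma)Lh^\beta\,\mathbb E(u_\tau w_\tau)^\gamma.\tag{4}$$
*For every measurable $c:\mathcal X\to[0,1]$,*
$$\log\mathbb E\exp\sum_i\big(\mathbb E[c\,\xi_\tau]-c(x_i)\xi_{\tau,i}\big)\le\Lambda\big(\mathbb E[c^2u_\tau]+o(1)\big),\tag{5}$$
*uniformly in $\tau$, $u_\tau$, $c$ and the outcome distribution.*

*Proof outline.* Change variables at each $x$ and use (1). See Appendix A.2. ∎

## 4 Continuous Policy Optimization

### 4.1 Minimax Regret for General Policy Classes

**Assumption 5.** $\mathscr T$ has finite pseudo-dimension, that is, it is a VC-subgraph class.

This covers linear rules, trees of bounded depth and ReLU networks of fixed architecture.

Our complexity measure asks how deep a dip can be hidden along a random policy. Let $\pi$ be a finitely supported distribution on $\mathscr T$, and give each policy an allocation $u_\tau\ge0$. At resolution $\delta\in(0,1)$, define
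$$G(\pi,u)=\sum_\tau\pi(\tau)\,\mathbb E(u_\tau w_\tau)^\gamma,$$
$$H_\delta(\pi,u)=\frac1{\log(1/\delta)}\sum_\tau\pi(\tau)\log\sum_{\tau'}\pi(\tau')\,\delta^{-\mathbb E[u_\tau(X)\,\mathbb I\{|\tau(X)-\tau'(X)|\le\delta\}]}.$$
Here $G$ is the average depth of the dip. The quantity $H_\delta\ge0$ is small when two random policies rarely agree on a subpopulation that carries much evidence. Set
$$\Gamma_\delta(\bar u,\eta)=\sup\{G(\pi,u):\ 0\le u_\tau\le\bar u,\ H_\delta(\pi,u)\le\eta\},$$
$$\overline\Gamma=\lim_{\bar u\uparrow\infty}\lim_{\eta\downarrow0}\limsup_{\delta\downarrow0}\Gamma_\delta(\bar u,\eta).$$
Define $\underline\Gamma$ in the same way with $\liminf$. The two outer limits are monotone.

**Theorem 2.** *Under Assumptions 1–5, $\overline\Gamma<\infty$ and*
$$\kappa_*^{-\gamma}\,\overline\Gamma\ \le\ \limsup_{n\to\infty}\frac{\mathfrak M_n}{r_n}\ \le\ \kappa_+^{-\gamma}\,\overline\Gamma.$$
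*The same holds with $\liminf$ and $\underline\Gamma$. The two bounds coincide for $\beta\le1$, and their ratio is below $1.0052$ for $\beta=2$.*

*The upper bound uses only outputs within $O(h)$ of a member of $\mathscr T$ in sup norm. If the output must belong to $\mathscr T$, it holds with an extra factor $2^{1/m}$.*

*Proof outline.* For the lower bound, we plant a dip along $\tau\sim\pi$. When $H_\delta\to0$, the data are within divergence $o(\log n)$ of pure noise, and this prevents any learner from profiting from the dip. For the upper bound, duality turns the absence of a deeper hidden dip into a bandwidth function and a penalty for each policy. We minimize the penalized estimate and perturb the minimizer by a draw from the kernel. See Appendices A.3 and A.4. ∎

For $\beta=2$, the Epanechnikov constant $\kappa_+^{-\gamma}$ is exact if Assumption 4 is weakened to concavity of $\mu(t,x)-Lt^2/2$ in $t$. Indeed, the first upper bound uses only the upper half of the bias bound (4) and Lipschitz continuity on $[a,1-a]$, and both still hold. In the lower bound, $\psi_+$ becomes an admissible dip.

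### 4.2 Linear Policies

Let $\mathcal X\subset\mathbb R^D$ be bounded, and let $\mathscr T$ consist of the rules $\tau_\theta(x)=\frac12+\theta^\top x$ with $\theta$ in a compact convex set $\Theta$ with nonempty interior. After rescaling the treatment, this includes the norm-bounded class of [12]. We abbreviate the subscript $\tau_\theta$ to $\theta$.

**Corollary 3.** *For linear policies and every $P$, Theorem 2 holds with $\overline\Gamma=\underline\Gamma=\Gamma$, where*
$$\Gamma=\sup\Big\{\mathbb E(uw_\theta)^\gamma:\ \theta\in\Theta,\ u\ge0,\ \mathbb E[u\,\mathbb I\{X\in U\}]\le\dim U\text{ for every subspace }U\subseteq\mathbb R^D\Big\}.$$
*If every proper subspace has probability zero, then $\Gamma=D^\gamma J^{1-\gamma}$, where $J=\max_\theta\mathbb E\,w_\theta^{\beta/(\beta+1)}$.*

*Proof outline.* Two random linear rules agree to within $\delta$ on $U$ with probability of order $\delta^{\dim U}$. See Appendix A.5. ∎

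For example, suppose $w$ is constant and $X$ indicates one of $D$ groups with probabilities $p_j$. Then $\Gamma=w^\gamma\sum_jp_j^{1-\gamma}$, which is below the value $(wD)^\gamma$ for continuous covariates unless the groups are equally likely. For $D=1$ and $\beta\le1$, the resulting constant equals Korostelev's constant for sup-norm estimation [14].

With continuous covariates, we can close the gap at $\beta=2$.

**Theorem 4.** *Consider linear policies under Assumptions 1–4 with $\beta=2$ and $D\ge2$. Suppose $X\ne0$ almost surely and $X/\|X\|$ has a density on the unit sphere. Then*
$$\mathfrak M_n\sim\Big(\frac2{5\kappa_*}\Big)^{2/5}L^{1/5}J^{3/5}\Big(\frac{D\log n}n\Big)^{2/5},\qquad J=\max_{\theta\in\Theta}\mathbb E\,w_\theta^{2/3},$$
*where $(2/(5\kappa_*))^{2/5}\approx0.585$. The following learner attains this. Let $\hat\theta$ minimize (3) with $K=\psi_*/\int\psi_*$ and*
$$h_\theta(x)=\Big(\frac{2D\log n}{5\kappa_*L^2Jn}\Big)^{1/5}w_\theta(x)^{1/3}.$$
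*Output $\tau_{\hat\theta}\pm s_2h_{\hat\theta}$, where one fair coin chooses the sign and $s_2=(\int s^2K)^{1/2}\approx0.598$.*

*Proof outline.* Fuller's kernel takes negative values, so we cannot sample from it. We replace it by a two-point distribution with the same first two moments. A Fourier argument shows that this changes the value appreciably on only $O(h^{-1})$ of the roughly $h^{-D}$ cells of $\Theta$. On so few cells, the smaller noise makes up for the change. See Appendix A.6. ∎

The density condition holds if $X$ has a Lebesgue density, or if $X=(1,Z)$ and $Z$ has one. The learner uses $P$ only through the number $J$.

The root mean squared error in [12], with one global bandwidth, scales with $(\mathbb Ew_\theta)^{2/5}$. Local bandwidths replace this by $(\mathbb Ew_\theta^{2/3})^{3/5}$, which is strictly smaller unless $w_\theta$ is constant.

## 5 Conclusion

We identified the functional that governs the leading constant of the minimax regret for every policy class of finite pseudo-dimension. The constant is exact for $\beta\le1$, and for $\beta=2$ with linear policies and continuous covariates.

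For general classes and $1<\beta\le2$, a factor $(\kappa_*/\kappa_+)^\gamma$ remains between the bounds. We have also not determined the exact constant for learners confined to $\mathscr T$. Our learners use known propensities and smoothness, the learner of Theorem 2 also uses $P$, and we make no claim of computational efficiency. Classes of infinite pseudo-dimension, which the bound of [12] allows, are outside these results.

## Appendix

All asymptotic bounds below are uniform over the outcome distribution. We use three standard facts.

- **(F1)** A uniformly bounded class of pseudo-dimension $v$ has $L_1(P)$ covering numbers at most $(C/\varepsilon)^{C}$. Here $C$ depends only on $v$ and the uniform bound [21, Thm. 2.6.7].
- **(F2)** If $Z_i$ are i.i.d., $\varphi$ is a fixed function and $O$ ranges over a VC class of sets, then the centered sums of $\varphi(Z_i)\mathbb I_O(Z_i)$ have expected absolute supremum at most $C(n\mathbb E\varphi^2)^{1/2}$. Here $C$ depends only on the VC dimension [21, Thm. 2.14.1].
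- **(F3)** Consider $N$ sums of independent centered terms bounded by $B$, each sum having variance at most $V$. By Bernstein's inequality, their expected maximum is at most $\sqrt{2V\log N}+B\log N$.

### A.1 Analysis of the Two Kernels

**The profile $\psi_+$.** Direct integration gives $\int\psi_+^2=2\gamma\int\psi_+$. If $[g]_\beta\le1$, then
$$\big|\tfrac12(g(s)+g(-s))-g(0)\big|\le c_\beta|s|^\beta.$$
For $\beta>1$ this follows by integrating $|g'(s)-g'(-s)|\le|2s|^{\beta-1}$. Since $K$ is even and nonnegative, $|\int Kg-g(0)|\le\int K(1-\psi_+)=1-2\gamma$. So $\psi_+$ is balanced.

For $\beta\le1$, $\psi_+$ is admissible in the definition of $\kappa_*$, and every admissible $\psi$ satisfies $|\psi|\ge\psi_+$. Hence $\kappa_*=\kappa_+$.

**Fuller's profile.** We use the following result [8, 17]. Let
$$q=\tfrac1{16}\Big(3+\sqrt{33}-\sqrt{26+6\sqrt{33}}\Big)^2\approx0.058623,\qquad \ell=\sqrt{1+q}.$$
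Among functions on $\mathbb R$ with $\psi(0)=1$ and $[\psi]_2\le1$, the integral $\int\psi^2$ is minimized by the even, compactly supported function $\psi_*$ determined by
$$\psi_*(s)=1-\tfrac12s^2\ \text{ on }[0,\ell],\qquad\psi_*(s)=-q+\tfrac12(2\ell-s)^2\ \text{ on }[\ell,2\ell],$$
and $\psi_*(2\ell+\sqrt q\,s)=-q\psi_*(s)$ for $s\ge0$. Summing a geometric series gives
$$\kappa_*=\frac{\ell\,(23-14q+23q^2)}{15(1-q^{5/2})}\approx1.52803,\qquad(\kappa_*/\kappa_+)^{2/5}<1.0052.$$

To see that $\psi_*$ is balanced, let $[g]_2\le1$. On an interval containing the support of $\psi_*$, the function $g-g(0)+1$ agrees with a compactly supported admissible function: outside the interval, bring its value and slope to zero with second derivative bounded by one. First-order optimality therefore gives
$$\int\psi_*\,(g-g(0)+1)\ge\kappa_*.$$
For $g(s)=c^2\psi_*(s/c)$, equality holds at $c=1$. The derivative in $c$ vanishes there, so $\frac52\kappa_*=2\int\psi_*$. Applying the inequality to $\pm g$ now gives $|\int Kg-g(0)|\le\frac15$.

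We also need the moments $M_k=\int_0^\infty s^k\psi_*$ for $k=0,1,2$. The interval $[0,2\ell]$ contributes, respectively,
$$(1-q)\ell,\qquad(1-q)\ell^2-\tfrac5{12}\ell^4,\qquad\tfrac43(1-q)\ell^3-\tfrac56\ell^5.$$
The rest contributes $-q^{3/2}\int_0^\infty(2\ell+\sqrt q\,s)^k\psi_*$. Solving successively gives $M_0=0.9550$, $M_1=0.5000$ and $M_2=0.3415$ to four decimals. Thus
$$s_1:=\int|s|K\approx0.524,\qquad s_2:=\Big(\int s^2K\Big)^{1/2}\approx0.598.$$

Let $p_K(s)=\int(t-|s|)_+K(t)\,dt$ and $p(s)=p_K(s)-\frac12(s_2-|s|)_+$. We claim that
$$\int Kg-\tfrac12\big(g(s_2)+g(-s_2)\big)=\int pg'',\qquad\int p=0,\qquad\|p\|_1\le\tfrac15.\tag{6}$$
The first identity is Taylor's formula, and the second is the case $g(s)=s^2$.

For the third, $\int Kg-g(0)=\int p_Kg''$, so (1) gives $\|p_K\|_1\le\frac15$. Next, $p_K(0)=s_1/2$, $p_K'(0+)=-\frac12$, and $p_K''=K\ge0$ on $(0,1)$. Hence $p_K$ dominates the tent $\frac12(s_1-|s|)_+$ on the support of that tent. Comparing both terms of $p$ with the tent gives
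$$\|p\|_1\le\big(\tfrac15-\tfrac12s_1^2\big)+\tfrac12(s_2^2-s_1^2)<\tfrac15.$$

### A.2 Bias and Variance: Proof of Theorem 1

For large $n$, all kernel windows lie inside $[0,1]$. The bias bound follows by applying (1) to $s\mapsto\mu(\tau(x)+h_\tau(x)s,x)$.

By (1) and (2), the $i$th term of (3) is $\xi_{\tau,i}$ multiplied by
$$\frac{2\gamma w_\tau}{n\kappa Lh_\tau^{\beta+1}}=\frac{\gamma Lh_\tau^\beta}{\Lambda u_\tau}=\frac{Lh^\beta\lambda_\tau}\Lambda.$$
This proves (4). The bound $|\xi_\tau|=O(h^\beta)$ is immediate. Since $w$ is Lipschitz and bounded below,
$$\mathbb E[\xi_\tau^2\mid X]\le\frac{L^2h_\tau^{m}}{w_\tau^2}\int\psi(s)^2\,w(\tau+h_\tau s,X)\,ds=(2+o(1))\frac{\Lambda u_\tau}n.$$
A random variable $Z$ with $\|Z\|_\infty=o(1)$ satisfies $\log\mathbb Ee^{\mathbb EZ-Z}\le(\frac12+o(1))\mathbb EZ^2$. Taking $Z=c\,\xi_\tau$ gives (5). ∎

### A.3 Minimax Regret: Proof of the Lower Bound in Theorem 2

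**Finiteness.** By (F1), partition $\mathscr T$ into at most $\delta^{-C}$ cells of $L_1(P)$ diameter $\delta^2$. Two policies in one cell are within $\delta$ of each other with probability at least $1-\delta$. Keep only the cell of $\tau$ in the inner sum of $H_\delta$. Since the cell has entropy at most $C\log(1/\delta)$,
$$H_\delta\ge\sum_\tau\pi(\tau)\mathbb Eu_\tau-\bar u\delta-C.$$
Jensen's inequality then gives $\overline\Gamma\le(C\sup w)^\gamma$.

**The planted model.** Fix $g<\overline\Gamma$. By a diagonal argument, there are $\bar u$ and, along a sequence $\delta\to0$, pairs $(\pi,u)$ with $u\le\bar u$, $G\ge g$ and $H_\delta\to0$. If $g<\underline\Gamma$, such pairs exist for all small $\delta$.

Let $\psi$ be admissible in the definition of $\kappa_*$, with $\kappa=\int\psi^2$, and put $\Lambda=\log(1/\delta)$. For a sample size $N$, define $h$ and $h_\tau$ by (2) with $N$ in place of $n$. Set
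$$\mu_\tau(t,x)=-Lh_\tau(x)^\beta\,\psi\Big(\frac{t-\tau(x)}{h_\tau(x)}\Big),$$
with $\mu_\tau=0$ where $u_\tau=0$. This function vanishes unless $|t-\tau(x)|\le C_0h$, for a constant $C_0$. Choose the least $N$ with $2C_0h\le\delta$. Then $\Lambda\sim(\log N)/m$.

Let $\mathbb P_\tau$ be the law of $N$ observations with $y_i=\sigma(t_i,x_i)z_i$, where $z_i\in\{\pm1\}$ has conditional mean $e_{\tau,i}=(\mu_\tau/\sigma)(t_i,x_i)$. These laws satisfy the assumptions for small $\delta$. Let $\mathbb P_0$ be the law with fair signs, and let $\bar{\mathbb P}=\sum_\tau\pi(\tau)\mathbb P_\tau$. A change of variables gives
$$|e_{\tau,i}|=O(h^\beta),\qquad N\,\mathbb E[e_{\tau,i}^2\mid x_i]=(2+o(1))\Lambda u_\tau(x_i).\tag{7}$$

**The mixture is close to noise.** Fix $\tau$. For each $\tau'$, let $O_{\tau'}=\{x:|\tau(x)-\tau'(x)|\le\delta\}$. Factor the likelihood ratio as $d\mathbb P_{\tau'}/d\mathbb P_0=e^{A_{\tau'}}R_{\tau'}$, where
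$$A_{\tau'}=\sum_{x_i\in O_{\tau'}}\log(1+z_ie_{\tau,i}),\qquad R_{\tau'}=\prod_{x_i\in O_{\tau'}}\frac{1+z_ie_{\tau',i}}{1+z_ie_{\tau,i}}\prod_{x_i\notin O_{\tau'}}(1+z_ie_{\tau',i}).$$
Under $\mathbb P_\tau$, each factor of $R_{\tau'}$ has conditional mean one. In the second product this is because $e_{\tau,i}e_{\tau',i}=0$ off $O_{\tau'}$. Hence $\mathbb E_\tau R_{\tau'}=1$.

The conditional mean of $\log(1+z_ie_{\tau,i})$ is $e_{\tau,i}^2/2+O(e_{\tau,i}^4)$. By (7),
$$\mathbb E_\tau A_{\tau'}=\Lambda\,\mathbb E[u_\tau\mathbb I_{O_{\tau'}}]+o(\Lambda).$$
Because $\tau$ is fixed, the sets $O_{\tau'}=\{\tau'\le\tau+\delta\}\cap\{\tau'\ge\tau-\delta\}$ form a VC class, with dimension bounded in terms of the pseudo-dimension. So (F2) and (7) give
$$\mathbb E_\tau\max_{\tau'}|A_{\tau'}-\mathbb E_\tau A_{\tau'}|=O(\sqrt\Lambda).$$
Replace each $A_{\tau'}$ by its mean at this cost, and then apply Jensen's inequality. This yields
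$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)=\sum_\tau\pi(\tau)\,\mathbb E_\tau\log\sum_{\tau'}\pi(\tau')e^{A_{\tau'}}R_{\tau'}\le\Lambda H_\delta+o(\Lambda)=o(\Lambda).\tag{8}$$

**No learner profits from the dip.** Fix $\varepsilon\in(0,1)$. Apply any learner to the first $n=\lfloor(1-\varepsilon)N\rfloor$ observations. On the remaining ones, compute
$$\tilde v=\frac1{N-n}\sum_{i>n}\frac{\mathbb I\{|t_i-\hat\tau(x_i)|\le ch\}}{2ch}\,\frac{y_i}{Q_i}.$$
The function $\mu_\tau$ vanishes near the endpoints of $[0,1]$ and varies by at most $Cc^{\min(\beta,1)}h^\beta$ over a window. Fix $c$ so small that, under $\mathbb P_\tau$ and given $\hat\tau$, the mean of $\tilde v$ is within $\varepsilon Lh^\beta/4$ of $V_{\hat\tau}$. Its conditional variance is $O(1/(Nh))=o(h^{2\beta})$.

Let $E=\{\tilde v\le-\varepsilon Lh^\beta/2\}$. Chebyshev's inequality gives
$$\sum_\tau\pi(\tau)\,\mathbb P_\tau(V_{\hat\tau}\le-\varepsilon Lh^\beta)\le\bar{\mathbb P}(E)+o(1).$$
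Under $\mathbb P_0$, $\tilde v$ is centered, and Bernstein's inequality gives $\mathbb P_0(E)\le e^{-c'\Lambda}$ for some $c'>0$. By data processing and (8),
$$\bar{\mathbb P}(E)\le\frac{\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)+\log2}{c'\Lambda}\to0.$$

Since $|V_{\hat\tau}|=O(h^\beta)$, the prior average of $\mathbb E_\tau V_{\hat\tau}$ is at least $-(\varepsilon+o(1))Lh^\beta$. The planted policy has average value $-Lh^\beta G$. Therefore
$$\mathfrak M_n\ge(g-\varepsilon-o(1))Lh^\beta,\qquad Lh^\beta\sim(1-\varepsilon)^\gamma\kappa^{-\gamma}r_n.$$
If all small $\delta$ are available, every large $n$ arises in this way. Let $\varepsilon\downarrow0$ and $\kappa\downarrow\kappa_*$, and let $g$ increase to $\overline\Gamma$ or $\underline\Gamma$. This proves both lower bounds. ∎

### A.4 Minimax Regret: Proof of the Upper Bound in Theorem 2

Use the profile $\psi_+$. Fix $g>\overline\Gamma$ and $\lambda_0>0$. The function $u\mapsto(uw)^\gamma-\lambda u$ is maximized at
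$$u=(\gamma w^\gamma/\lambda)^{1/(1-\gamma)}.\tag{9}$$
Choose $\bar u$ to bound (9) whenever $\lambda\ge\lambda_0$. There is then $\eta>0$ with $\Gamma_\delta(\bar u,\eta)\le g$ for all small $\delta$. Take $\delta=n^{-1/m}$ and $\Lambda=\log(1/\delta)$.

If only $g>\underline\Gamma$, the same inequality holds along a sequence $\delta\to0$. We then take $n=\lceil\delta^{-m}\rceil$, and the rest of the proof is unchanged. In both cases $\delta\le h$ eventually.

With $\lambda_1=(\bar u\sup w)^\gamma/\eta$, considering separately $H_\delta\le\eta$ and $H_\delta>\eta$ shows that
$$G(\pi,u)-\lambda_1H_\delta(\pi,u)\le g\quad\text{for all }\pi\text{ and all }0\le u\le\bar u.\tag{10}$$

Let $\mathscr T_n\subset\mathscr T$ be a $1/n$-net in $L_1(P)$. By (F1), we may take $|\mathscr T_n|\le e^{D_0\Lambda}$, where $D_0$ depends only on $\beta$ and the pseudo-dimension. Restricting to this net costs $O(n^{-\min(\beta,1)})=o(r_n)$ in value. All policies below lie in $\mathscr T_n$.

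**Choice of bandwidths.** Let $\chi(s)=\min\{1,(2-|s|)_+\}$ and $\chi_{\tau\tau'}=\chi((\tau-\tau')/\delta)$. For a distribution $\nu$ on $\mathscr T_n$, define
$$F(\tau,\nu)=\sup_{0\le u\le\bar u}\Big\{\mathbb E(uw_\tau)^\gamma-\frac{\lambda_1}\Lambda\log\sum_{\tau'}\nu(\tau')e^{\Lambda\mathbb E[u\chi_{\tau\tau'}]}\Big\}.$$
Since $\chi_{\tau\tau'}\ge\mathbb I\{|\tau-\tau'|\le\delta\}$, (10) implies $\sum_\tau\pi(\tau)F(\tau,\pi)\le g$ for every $\pi$.

Ky Fan's inequality [7] states that $\min_\nu\max_\pi\varphi(\nu,\pi)\le\sup_\pi\varphi(\pi,\pi)$ on a simplex, provided $\varphi$ is continuous in $\nu$ and concave in $\pi$. Applied to $\varphi(\nu,\pi)=\sum_\tau\pi(\tau)F(\tau,\nu)$, it gives one $\nu$ with $F(\tau,\nu)\le g$ for every $\tau$.

Now insert the Gibbs formula
$$\log\sum_{\tau'}\nu(\tau')e^{b(\tau')}=\max_{\rho\ll\nu}\Big\{\sum_{\tau'}\rho(\tau')b(\tau')-\mathrm{KL}(\rho\|\nu)\Big\}\tag{11}$$
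into $F$. The resulting objective is concave in $u$, and convex and continuous in $\rho$ on a compact simplex. The minimax theorem [7] therefore gives, for each $\tau$, a distribution $\rho_\tau$ such that
$$\frac{\lambda_1}\Lambda\mathrm{KL}(\rho_\tau\|\nu)+\sup_{0\le u\le\bar u}\mathbb E\big[(uw_\tau)^\gamma-\lambda_1p_\tau u\big]\le g,\qquad p_\tau=\sum_{\tau'}\rho_\tau(\tau')\chi_{\tau\tau'}.$$

Set $\lambda_\tau=\lambda_0+\lambda_1p_\tau$, and define $u_\tau$ from $\lambda_\tau$ and $w_\tau$ by (9). Then $u_\tau\le\bar u$, $u_\tau$ is bounded away from zero, and $\lambda_\tau$ is the function of that name in Theorem 1. Define the penalty
$$S_\tau=Lh^\beta\Big(\mathbb E[\lambda_\tau u_\tau]+\frac{\lambda_1}\Lambda\mathrm{KL}(\rho_\tau\|\nu)\Big).$$
Because $B_\tau=Lh^\beta\mathbb E[(u_\tau w_\tau)^\gamma-2\lambda_\tau u_\tau]$ and $\lambda_\tau\ge\lambda_1p_\tau$, we obtain
$$B_\tau+S_\tau\le gLh^\beta\quad\text{for every }\tau.\tag{12}$$

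**The penalty controls the noise.** We show that
$$\mathbb E\max_\tau(\bar v_\tau-\hat v_\tau-S_\tau)\le(\lambda_0D_0+o(1))Lh^\beta.\tag{13}$$
For $c:\mathcal X\to[0,1]$, put
$$W_\tau(c)=\frac1\Lambda\sum_i\big(\mathbb E[c\,\xi_\tau]-c(x_i)\xi_{\tau,i}\big)-\mathbb E[cu_\tau].$$
By (5) and $c^2\le c$, we have $\mathbb Ee^{\Lambda W_\tau(c)}\le e^{o(\Lambda)}$. By (4),
$$\frac{\bar v_\tau-\hat v_\tau-S_\tau}{Lh^\beta}=\lambda_0W_\tau(1)+\lambda_1\Big(\sum_{\tau'}\rho_\tau(\tau')W_\tau(\chi_{\tau\tau'})-\frac{\mathrm{KL}(\rho_\tau\|\nu)}\Lambda\Big).\tag{14}$$
The exponential moment bound gives $\mathbb E\max_\tau W_\tau(1)\le D_0+o(1)$. For the second term we use the following claim.

*Claim.* For every $\varepsilon>0$ there is $N_\varepsilon$, independent of $n$ and $\tau'$, with the following property. For each $\tau'$, the policies can be split into at most $N_\varepsilon$ groups so that any $\tau_1,\tau_2$ in one group satisfy
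$$n\,\mathbb E(\chi_{\tau_1\tau'}\xi_{\tau_1}-\chi_{\tau_2\tau'}\xi_{\tau_2})^2\le\varepsilon\Lambda,\qquad\mathbb E|\chi_{\tau_1\tau'}u_{\tau_1}-\chi_{\tau_2\tau'}u_{\tau_2}|\le\varepsilon.$$

To prove it, let $\zeta_\tau$ be $(\tau-\tau')/\delta$ truncated to $[-4,4]$. These functions have pseudo-dimension at most that of $\mathscr T$. By (F1), their $L_1(P)$ covering numbers are bounded independently of $n$ and $\tau'$.

We have $\chi_{\tau\tau'}=\chi(\zeta_\tau)$. Wherever this is positive, $\tau=\tau'+\delta\zeta_\tau$ and
$$p_\tau=\tilde p_\tau:=\sum_{\tau''}\rho_\tau(\tau'')\,\chi(\zeta_\tau-\zeta_{\tau''}).$$
The functions $\tilde p_\tau$ are convex combinations from a bounded family with uniformly bounded covering numbers. Discretizing the weights on a finite net shows that they too have uniformly bounded covering numbers.

At $T=\tau'(X)+hs$, we can write $\chi_{\tau\tau'}\xi_\tau=Lh^\beta\,\Xi(s)\,Y/f(T\mid X)$, where
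$$\Xi(s)=\chi(\zeta_\tau)\frac{A^\beta}{w_\tau}\,\psi\Big(\frac{s-\zeta_\tau\delta/h}A\Big),\qquad A=(u_\tau w_\tau)^{1/m}.$$
At each $x$, both $\Xi\in L_2(ds)$ and $\chi_{\tau\tau'}u_\tau$ are bounded continuous functions of $(\zeta_\tau(x),\tilde p_\tau(x))$. Their moduli of continuity do not depend on $x$, $n$ or $\tau'$. This is because $\delta\le h$, $w$ is Lipschitz, and $w_\tau$ and $\lambda_\tau$ lie in fixed compact subsets of $(0,\infty)$.

The first quantity in the claim is at most $Cnh^m\,\mathbb E\|\Xi_1-\Xi_2\|_2^2$, and $nh^m=O(\Lambda)$. A sufficiently fine $L_1(P)$ cover of the pairs $(\zeta_\tau,\tilde p_\tau)$ therefore proves the claim.

Choose one representative from each group, and let $W^*(\tau')$ be the maximum of $W_\tau(\chi_{\tau\tau'})$ over the representatives. Then $\mathbb Ee^{\Lambda W^*(\tau')}\le N_\varepsilon e^{o(\Lambda)}$. Applying (F3) to the at most $e^{2D_0\Lambda}$ differences from representatives gives
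$$\mathbb E\max_{\tau,\tau'}\big(W_\tau(\chi_{\tau\tau'})-W^*(\tau')\big)\le2\sqrt{\varepsilon D_0}+\varepsilon+o(1).$$
By (11), simultaneously for all $\tau$,
$$\sum_{\tau'}\rho_\tau(\tau')W^*(\tau')-\frac{\mathrm{KL}(\rho_\tau\|\nu)}\Lambda\le\frac1\Lambda\log\sum_{\tau'}\nu(\tau')e^{\Lambda W^*(\tau')}.$$
The right side has expectation at most $o(1)$ by Jensen's inequality. Since $\varepsilon$ is arbitrary and $\lambda_1$ does not depend on it, (14) yields (13).

**The learner.** Let $\hat\tau$ minimize $\hat v_\tau+S_\tau$. Draw one $Z$ from the density $K$, and output $\hat\tau+Zh_{\hat\tau}$. Given the data, the expected value of this policy is exactly $\bar v_{\hat\tau}$. If $\tau^*$ is the best policy in $\mathscr T_n$, then (13), (4) and (12) give
$$\mathbb E\bar v_{\hat\tau}\le\bar v_{\tau^*}+S_{\tau^*}+(\lambda_0D_0+o(1))Lh^\beta\le V_{\tau^*}+(g+\lambda_0D_0+o(1))Lh^\beta.$$
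Recall that $Lh^\beta\sim\kappa_+^{-\gamma}r_n$. Letting $\lambda_0\downarrow0$ and letting $g$ decrease to $\overline\Gamma$ or $\underline\Gamma$ proves the upper bounds.

For an output in $\mathscr T$, run the construction with $2L$ in place of $L$. The true bias is then at most $B_\tau/2$. Output the minimizer of $\hat v_\tau+S_\tau+B_\tau/2$ without perturbing it. Its expected value is at most $V_{\tau^*}+B_{\tau^*}+S_{\tau^*}$ plus the error in (13). Doubling $L$ multiplies $r_n$ by $2^{1/m}$. ∎

### A.5 Linear Policies: Proof of Corollary 3

**Proof that $\overline\Gamma\le\Gamma$.** Take pairs $(\pi,u)$ with $u\le\bar u$ and $H_\delta\to0$ along a sequence $\delta\to0$. Put $\Lambda=\log(1/\delta)$ and fix a subspace $U$. By projecting onto $U$, partition $\Theta$ into $O(\delta^{-\dim U})$ cells within which policies differ by at most $\delta$ on $\mathcal X\cap U$.

With $\pi$-probability $1-O(1/\Lambda)$, the cell of $\theta$ has mass at least $\delta^{\dim U}/\Lambda$. For such $\theta$, the inner sum of $H_\delta$ is at least $\delta^{\dim U-\mathbb E[u_\theta\mathbb I_U]}/\Lambda$. That sum is also always at least one. Hence $(\mathbb E[u_\theta\mathbb I_U]-\dim U)_+\to0$ in $\pi$-probability.

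Give $\{0\le u\le\bar u\}$ the weak topology of $L_2(P)$, in which it is compact and metrizable. Along a subsequence, the law of $(\theta,u_\theta)$ converges weakly. Each subspace constraint is closed and has probability one in the limit, so all of them hold on the support of the limit.

The map $(\theta,u)\mapsto\mathbb E(uw_\theta)^\gamma$ is bounded and upper semicontinuous, being concave and norm-continuous in $u$ and uniformly continuous in $\theta$. Hence $\limsup G\le\Gamma$.

**Proof that $\underline\Gamma\ge\Gamma$.** By monotone convergence, it suffices to consider a bounded feasible $u$. Let $P_u$ be the measure $u\,dP$, which has mass at most $D$, and fix $\eta\in(0,1)$. Compactness of the Grassmannians and Fatou's lemma give $\varepsilon>0$ with
$$P_u\{x:\operatorname{dist}(x,U)\le\varepsilon\}\le\dim U+\eta/2\quad\text{for every subspace }U.$$

Draw $\theta,\theta'$ independently and uniformly from a ball in $\Theta$. Consider the slab $\{x:|(\theta-\theta')^\top x|\le3\delta\}$, and let $\omega$ be its $P_u$-mass. Call a tuple $(x_1,\dots,x_k)$ *separated* if each $x_j$ is farther than $\varepsilon$ from the span of its predecessors.

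If $\omega\ge k-1+\eta$, choosing points one at a time shows that the separated $k$-tuples in the slab have $P_u^{\otimes k}$-mass at least $(\eta/2)^k$. On the other hand, a fixed separated tuple lies in the slab with probability at most $C(\delta/\varepsilon)^k$, because $\theta-\theta'$ has bounded density and bounded support. Fubini's theorem gives
$$\Pr(\omega\ge k-1+\eta)=O(\delta^k),\qquad k=1,\dots,D.$$
It follows that $\mathbb E\delta^{-\omega}=O(\delta^{-\eta})$.

Round $\theta$ to a finite subset of the ball, changing each policy by at most $\delta$, and let $\pi$ be the resulting law. With $u_\tau=u$, Jensen's inequality gives $H_\delta\le\eta+o(1)$ as $\delta\to0$. Since $\eta$ is arbitrary, $H_\delta\to0$. The ball can be placed arbitrarily close to any point of $\Theta$, so $\underline\Gamma\ge\Gamma$.

If proper subspaces are null, the only constraint is $\mathbb Eu\le D$. Hölder's inequality then gives $\Gamma=D^\gamma J^{1-\gamma}$. ∎

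### A.6 The Exact Constant: Proof of Theorem 4

Proper subspaces are null, so the lower bound follows from Theorem 2 and Corollary 3, with $\Gamma=D^{2/5}J^{3/5}$.

The stated estimator is (3) with $\psi=\psi_*$, $\Lambda=(\log n)/5$ and $u_\theta=Dw_\theta^{2/3}/J$. Put $\Delta=Lh^2\Gamma$, which is the claimed asymptotic regret. Then
$$\mathbb Eu_\theta\le D,\qquad\lambda_\theta\equiv\frac{2\Gamma}{5D},\qquad L\,\mathbb Eh_\theta^2\le\Delta,\qquad B_\theta\le\frac\Delta5.$$

Let $\tilde V_\theta$ be the average value of the two policies $\tau_\theta\pm s_2h_\theta$. Let $\mu''$ be the weak second derivative in $t$, extended by zero outside $[0,1]$. By (6), $\bar v_\theta-\tilde V_\theta=h^2R(\theta)$, where
$$R(\theta)=\mathbb E\Big[A_\theta^2\int p(s)\,\mu''(\tau_\theta(X)+hA_\theta s,X)\,ds\Big],\qquad A_\theta=\frac{h_\theta(X)}h.$$
Also by (6), $h^2|R(\theta)|\le\Delta/5$.

**Few policies have a large discrepancy.** Fix $\varepsilon>0$. We show that $\Theta_\varepsilon=\{\theta\in\Theta:|R(\theta)|>\varepsilon\}$ is covered by $C_\varepsilon/h$ balls of radius $h$.

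Make the following three changes to $R$. Since $|\mu''|\le L$, they can be chosen, independently of $n$ and $\mu$, to change $R$ by at most $\varepsilon/2$ in total.

1. Split $\Theta$ into finitely many small pieces. On each, replace $A_\theta(x)$ by its value $A(x)$ at one point of the piece. This uses Lipschitz continuity of $w$ and continuity of dilations of $p$ in $L_1$.
2. Replace $p$ by a Schwartz function $\tilde p$ whose Fourier transform has compact support excluding zero. Such functions are dense in $\{p\in L_1:\int p=0\}$.
3. Discard a set of covariates of small probability, so that on the remaining set $\mathcal X_0$ the norm $\|x\|$ is bounded below and the density of the direction is bounded above.

On a given piece, the result is
$$\tilde R(\theta)=\mathbb E\big[\mathbb I_{\mathcal X_0}(X)\,g_X(\theta^\top X/\|X\|)\big],\qquad g_x(t)=A(x)^2\int\tilde p(s)\,\mu''\big(\tfrac12+\|x\|t+hA(x)s,x\big)\,ds.$$
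This formula defines $\tilde R$ on all of $\mathbb R^D$. For $x\in\mathcal X_0$, we have $\|g_x\|_2\le C$ and $\|g_x'\|_\infty\le C/h$. Moreover, the Fourier transform of $g_x$ is supported in $\{c/h\le|z|\le C/h\}$.

Conditioning on the direction $e$ gives
$$\tilde R(\theta)=\int_{S^{D-1}}\bar g_e(\theta^\top e)\,de=\frac1{2\pi}\int_{S^{D-1}}\int_{\mathbb R}\widehat{\bar g_e}(z)\exp(iz\,\theta^\top e)\,dz\,de,$$
where the functions $\bar g_e$ have the same three properties. Treat $z>0$ and $z<0$ separately. Plancherel's theorem in polar coordinates yields
$$\int_{\mathbb R^D}|\tilde R|^2\le C\int_{S^{D-1}}\int_{\mathbb R}|\widehat{\bar g_e}(z)|^2\,|z|^{1-D}\,dz\,de\le Ch^{D-1}.$$

Since $\tilde R$ is $C/h$-Lipschitz, each point of an $h$-separated subset of $\{|\tilde R|>\varepsilon/2\}$ contributes at least $c_\varepsilon h^D$ to this integral, on disjoint balls. Such a subset therefore has $O(1/h)$ points. Summing over the pieces proves the covering bound.

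**Noise on a set of dimension $k$.** Suppose a deterministic set $\Theta'\subseteq\Theta$ is covered by $O(h^{-k})$ balls of radius $h$, where $1\le k\le D$. We claim that
$$\mathbb E\Big(\sup_{\theta\in\Theta'}(\bar v_\theta-\hat v_\theta)-\tfrac45\sqrt{k/D}\,\Delta\Big)_+=o(h^2).\tag{15}$$

By (4), $\bar v_\theta-\hat v_\theta=\frac{2\Delta}{5D}Z_\theta$, where $Z_\theta=\Lambda^{-1}\sum_i(\mathbb E\xi_\theta-\xi_{\theta,i})$. Take an $h/\Lambda$-net of $\Theta'$ with at most $e^{(k+o(1))\Lambda}$ points. Apply (5) with the constant $c=\sqrt{k/D}$ and sum over the net. This gives
$$\mathbb E\exp\Big\{c\Lambda\big(\max_{\rm net}Z_\theta-2\sqrt{kD}\big)\Big\}\le e^{o(\Lambda)},$$
which proves (15) on the net.

Moving $\theta$ by $h/\Lambda$ changes $\xi_\theta$ by $O(h^2/\Lambda)$, and only on an event of probability $O(h)$. By (F3), passing to an $n^{-2}$-net, which has polynomial size, therefore adds $o(1)$ in expectation to the maximum of $Z_\theta$. Finally, $Z_\theta$ is $O(nh)$-Lipschitz, so passing to all of $\Theta'$ adds $o(1)$. This proves (15).

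**Conclusion.** Apply (15) to $\Theta$ with $k=D$, and to $\Theta_\varepsilon$ with $k=1$. Off $\Theta_\varepsilon$ the discrepancy $|\tilde V_\theta-\bar v_\theta|$ is at most $\varepsilon h^2$, and on $\Theta_\varepsilon$ it is at most $\Delta/5$. Hence
$$\mathbb E\sup_\theta(\tilde V_\theta-\hat v_\theta)\le\max\Big\{\tfrac45\Delta+\varepsilon h^2,\ \Big(\tfrac15+\tfrac4{5\sqrt D}\Big)\Delta\Big\}+o(h^2).$$
For $D\ge2$, we have $\frac15+\frac4{5\sqrt D}<\frac45$. Since $\varepsilon$ is arbitrary, the left side is at most $(\frac45+o(1))\Delta$.

Let $\theta^*$ minimize $V_\theta$. The expected value of the output is
$$\mathbb E\tilde V_{\hat\theta}\le\mathbb E\hat v_{\theta^*}+\big(\tfrac45+o(1)\big)\Delta\le V_{\theta^*}+(1+o(1))\Delta,$$
which matches the lower bound. ∎
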